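# Sharp Limits on the Localization of Cardinal Polyharmonic Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Polyharmonic smoothing on the integer grid is carried out with B-splines that decay only algebraically. We determine how far their localization can be improved without changing the spline space, in dimension $d\ge2$ and for orders $\gamma>d$. For an even order, the smallest relative $L_2$ norm that a spline can have outside a ball of radius $R$ is $\exp(-\kappa R^{d/(d-1)}+O(R\ln R))$, with an explicit constant $\kappa$. A single B-spline, whose shifts form a Riesz basis, attains this rate. For planar thin-plate splines, it decays like $e^{-\pi\|x\|^2/4}$ up to a polynomial factor, and only its multiples do so. Negative side lobes are necessary for such decay: nonnegative splines of even order decay at most exponentially, and we characterize the critical rate. For all other orders, the smallest relative norm outside the ball is $e^{-\Theta(R)}$, and the best decay of a spline with unit integral is $\|x\|^{-d-\gamma}$, with an optimal constant that we compute.

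**Index Terms**—Fractional splines, lower bounds, polyharmonic B-splines, super-exponential decay, thin-plate splines.

## I. INTRODUCTION

Spline methods owe much of their efficiency to basis functions that are concentrated in space. Tirosh, Van De Ville, and Unser [1] rewrote Duchon's smoothing spline [2] in a basis of polyharmonic B-splines. They also showed that the span $\mathcal V_\gamma$ of this basis, for the order $\gamma=2H+d$, is the right space for estimating a fractional Brownian field with Hurst exponent $H$. They note that their B-splines decay like $\|x\|^{-d-\min(2,\gamma)}$ and have negative side lobes. The estimation problem fixes the space but leaves the basis free, so one may ask how much of this behavior is unavoidable.

Earlier work offers three routes to localization:

1) finite differences of the Green function, which give the algebraically decaying B-splines of Rabut [3], [4] and their more isotropic variants [5];
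2) cardinal interpolation, whose fundamental function decays exponentially for even orders, by a theorem of Madych and Nelson [6] with many extensions [7]–[9]; for other orders, the rate $\|x\|^{-d-\gamma}$ goes back to Buhmann [10] (see [11] for $d=1$);
3) super-localization in numerical homogenization, where Hauck and Peterseim [12] observed errors of size $\exp(-cR^{d/(d-1)})$ for second-order equations with piecewise constant sources, and justified them under a spectral conjecture.

The third route suggests an exponent. To our knowledge, neither a matching lower bound nor the exact constant has been published.

We measure the localization available in the whole space by the *minimal leakage*

$$\Lambda_\gamma(R)=\inf_{0\ne f\in\mathcal V_\gamma}\frac{\|f\|_{L_2(\|x\|>R)}}{\|f\|_{L_2}},\tag{1}$$

where $f$ may depend on $R$. For $d\ge2$ and $\gamma>d$, we make three contributions. The first is the exact asymptotics for even orders $\gamma=2m$:

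$$\ln\Lambda_{2m}(R)=-\kappa R^{d/(d-1)}+O(R\ln R),\qquad \kappa=\frac{2\pi(d-1)}{d\,(mv)^{1/(d-1)}}.\tag{2}$$

Here $v$ is the volume of the unit ball of $\mathbb R^{d-1}$. One B-spline attains (2), and in the plane it has a closed form and a uniqueness property. The second contribution is the critical decay rate of nonnegative splines of even order, which is only exponential. The third is a pair of sharp barriers for the remaining orders, which include those fitted to images in [1].

Section II fixes the notation. Section III proves the lower bound in (2), and Section IV constructs the B-spline that meets it. Sections V and VI treat nonnegative and fractional splines. Two proofs are deferred to the appendices.

## II. MATHEMATICAL PRELIMINARIES

### A. Notation

- Throughout, $d\ge2$, $\gamma>d$, and $j=\sqrt{-1}$. Positive constants $c,C$ depend only on $d$ and $\gamma$ and may change from line to line.
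- On $\mathbb C^d$, we use the bilinear form $\langle z,w\rangle=\sum_i z_iw_i$ and write $q(z)=\langle z,z\rangle$. The coordinate vectors are $e_i$, and $x=(x_1,x')$.
- The Fourier transform is $\hat f(\omega)=\int f(x)e^{-j\langle\omega,x\rangle}dx$. In the frequency domain, "periodic" means $2\pi\mathbb Z^d$-periodic.

### B. Polyharmonic Spline Spaces

The B-spline of [1], [3] is defined by

$$\hat\beta_\gamma(\omega)=\|2\sin(\omega/2)\|^\gamma/\|\omega\|^\gamma,\tag{3}$$

where the sine acts componentwise. Its integer shifts form a Riesz basis of their closed span $\mathcal V_\gamma$. Since $\hat\beta_\gamma$ is bounded below on $[-\pi,\pi]^d$, we have

$$\mathcal V_\gamma=\{f\in L_2:\ \|\omega\|^\gamma\hat f(\omega)\text{ is periodic}\},\tag{4}$$

$$\|f\|_{L_2}\le C\|\hat f\|_{L_2([-\pi,\pi]^d)}\quad\text{for }f\in\mathcal V_\gamma.\tag{5}$$

Every $f\in\mathcal V_\gamma$ is continuous, because $\hat f\in L_1$.

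A *generator* is a function $f\in\mathcal V_\gamma\cap L_1$ with $\int f=1$ whose shifts form a Riesz basis of $\mathcal V_\gamma$. The Riesz property holds whenever $\hat f/\hat\beta_\gamma$ extends to a continuous, positive, periodic function. By (4), a generator has $\hat f(2\pi k)=0$ for $k\ne0$, so its shifts form a partition of unity.

For $\gamma=2m$, put $p=d/(d-1)$ and $A=v/(d(2\pi)^{d-1})$. The constant in (2) satisfies

$$\max_{t\ge0}\,(Rt-mAt^d)=\kappa R^p,\quad\text{attained at }t_R=2\pi\Big(\frac{R}{mv}\Big)^{1/(d-1)}.\tag{6}$$

## III. LOWER BOUND FOR EVEN ORDERS

The bound holds even when the ball in (1) is enlarged to a cube.

**Theorem 1:** Let $\gamma=2m>d$. For all $f\in\mathcal V_{2m}$ and $R\ge2$,

$$\|f\|_{L_2(\|x\|_\infty>R)}\ge\exp(-\kappa R^p-CR\ln R)\,\|f\|_{L_2}.\tag{7}$$

The idea is that small leakage forces a trigonometric polynomial to be nearly zero at many complex frequencies. Interpolation at those frequencies then bounds the polynomial itself.

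*Proof:* By monotonicity, we may assume that $R$ is large. Let $\varepsilon$ be the left side of (7), and let $N=\lceil R\rceil$.

*Step 1: Approximate zeros.* By (4), $(-\Delta)^mf=\sum_kc[k]\delta(\cdot-k)$ with $c\in\ell_2$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ for $\|x\|_\infty\le N+\frac13$, vanishes for $\|x\|_\infty\ge N+\frac23$, and has derivatives bounded independently of $N$. The Leibniz rule gives

$$(-\Delta)^m(\chi f)=\sum_{\|k\|_\infty\le N}c[k]\delta(\cdot-k)+\sum_{|\alpha|<2m}\partial^\alpha h_\alpha.\tag{8}$$

Each $h_\alpha$ is $f$ times a combination of derivatives of $\chi$ of positive order. It is therefore supported in $\|x\|_\infty\le N+1$, and $\|h_\alpha\|_{L_2}\le C\varepsilon$.

For $w\in\mathbb C$ and $\xi\in\mathbb R^{d-1}$, define

$$P(w,\xi)=\sum_{\|k\|_\infty\le N}c[k]\,e^{wk_1-j\langle\xi,k'\rangle}.$$

Let $l\in\mathbb Z^{d-1}$, $\rho=\|\xi+2\pi l\|$, and $0\le r<m$. The function $x_1^re^{\pm\rho x_1-j\langle\xi+2\pi l,x'\rangle}$ is annihilated by $\Delta^m$. Pairing it with (8) and using the Cauchy–Schwarz inequality, we obtain

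$$|\partial_w^rP(\pm\rho,\xi)|\le C\varepsilon N^{m+d/2}(1+\rho)^{2m}e^{(N+1)\rho}.\tag{9}$$

*Step 2: Separation of the nodes.* Let $M=\max_{\omega\in\mathbb R^d}|P(-j\omega_1,\omega')|$ be attained at $\omega^*\in[-\pi,\pi]^d$, and put $w_0=-j\omega_1^*$. By Bernstein's inequality, $|P(w_0,\xi)|\ge M/2$ for all $\xi$ in a cube of side $1/(dN)$ contained in $[-4,4]^{d-1}$.

Set $\tau=N^{-3d}$. Call $\xi\in[-4,4]^{d-1}$ *bad* if, among the numbers $\|\xi+2\pi l\|$ that are at most $7N$, one is less than $\tau$ or two with different indices differ by less than $\tau$.

The function $\|\xi+2\pi l\|^2-\|\xi+2\pi\tilde l\|^2$ is affine in $\xi$, with gradient $4\pi(l-\tilde l)$. Hence each of the $O(N^{2d-2})$ relevant pairs contributes a bad set of measure $O(N\tau)$. The total measure of the bad set is $O(N^{-d-1})$, which is less than $(dN)^{1-d}$ for large $N$.

We can thus fix a $\xi$ that is not bad and satisfies $|P(w_0,\xi)|\ge M/2$. Let $\rho_1<\dots<\rho_{N+1}$ be the $N+1$ smallest of the numbers $\|\xi+2\pi l\|$. They lie in $[\tau,7N]$ and are $\tau$-separated.

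*Step 3: Interpolation.* Put

$$Q(w)=\prod_{n=1}^{N+1}(2\cosh\rho_n-2\cosh w)^m.$$

The function $\frac{P(w,\xi)}{2Q(w)}\coth\frac{w-w_0}{2}$ has period $2\pi j$ and tends to zero as $\operatorname{Re}w\to\pm\infty$. Its residues in a period strip therefore sum to zero. The residue at $w_0$ is $P(w_0,\xi)/Q(w_0)$.

The other poles are at $\pm\rho_i$. To compute the residue there, we replace $P$ by its Taylor polynomial of degree $m-1$ and integrate over $|w\mp\rho_i|=\tau/2$. On this circle, the Taylor polynomial is at most $\varepsilon N^Ce^{(N+1)\rho_i}$ in modulus by (9), and the hyperbolic cotangent is $O(1/\tau)$. Moreover,

$$|2\cosh\rho_n-2\cosh w|=\Big|4\sinh\frac{\rho_n+w}2\sinh\frac{\rho_n-w}2\Big|\ge c\tau^2e^{\max(\rho_n,\rho_i)},$$

whereas $|2\cosh\rho_n-2\cosh w_0|\le4e^{\rho_n}$. It follows that

$$\Big|\frac{Q(w_0)}{Q(w)}\Big|\le\exp\Big(CN\ln N-m\sum_n(\rho_i-\rho_n)_+\Big).\tag{10}$$

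The cubes of side $2\pi$ centered at those points $\xi+2\pi l$ that have norm at most $t$ cover the ball of radius $t-\pi\sqrt d$. Consequently,

$$\sum_n(\rho_i-\rho_n)_+=\int_0^{\rho_i}\#\{l:\|\xi+2\pi l\|\le t\}\,dt\ge A(\rho_i-\pi\sqrt d)_+^d.\tag{11}$$

We sum the residues and apply (10), (11), and (6). Since $p\le2$, this gives

$$M\le\varepsilon\,e^{\kappa(N+1)^p+CN\ln N}\le\varepsilon\,e^{\kappa R^p+CR\ln R}.\tag{12}$$

*Step 4: Return to the spline.* For $0<r\le1$, the Fourier transform of (8) yields

$$\|\widehat{\chi f}\|_{L_2(\|\omega\|>r)}\le Cr^{-2m}(M+\varepsilon).$$

The bound $|\widehat{\chi f}|\le\|\chi f\|_{L_1}$ yields

$$\|\widehat{\chi f}\|_{L_2(\|\omega\|\le r)}\le C(rN)^{d/2}\|\chi f\|_{L_2}.$$

Take $r=c/N$ with $c$ small, so that the second contribution can be absorbed in Plancherel's identity. Then $\|f\|_{L_2}\le\|\chi f\|_{L_2}+\varepsilon\le CN^{2m}(M+\varepsilon)$, and (12) proves (7). ∎

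## IV. B-SPLINES THAT ATTAIN THE BOUND

### A. The Localization Filter

If $f\in\mathcal V_{2m}$ decays faster than every exponential, then $q^m\hat f$ is entire and periodic. It must therefore vanish on all the complex cones $q(z+2\pi k)=0$. This suggests replacing $\|2\sin(\omega/2)\|^2$ in (3) by a regularized product of the factors $q(\omega+2\pi k)$.

That product is a classical object, namely the determinant of the twisted Laplacian on a torus [13]. Entire determinants of this kind are standard in Floquet theory [14]. We express it through Ewald's splitting of the heat kernel, a device related to the computation of B-spline autocorrelations in [15].

With $C_E$ denoting Euler's constant, let

$$g(w)=w\exp\Big(C_E-\int_0^w\frac{1-e^{-s}}{s}\,ds\Big).$$

This function is entire, and its only zero is a simple one at $0$. For $\operatorname{Re}w>0$, it equals $\exp(-\int_1^\infty e^{-ws}\,ds/s)$. For $T>0$, define

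$$D(z)=\exp\Big(\frac{2}{d(4\pi T)^{d/2}}-\sum_{n\in\mathbb Z^d\setminus0}\nu_T[n]e^{j\langle n,z\rangle}\Big)\prod_{k\in\mathbb Z^d}g\big(Tq(z+2\pi k)\big),\tag{13}$$

where $\nu_T[n]=\int_0^T(4\pi s)^{-d/2}e^{-\|n\|^2/(4s)}\,ds/s$.

The sum and the product converge locally uniformly on $\mathbb C^d$, at a Gaussian rate. Thus $D$ is entire, even, and periodic. The quotient $D/q$ is entire and vanishes only where $q(z+2\pi k)=0$ for some $k\ne0$. We have $D_0:=(D/q)(0)>0$, and $D>0$ on $\mathbb R^d\setminus2\pi\mathbb Z^d$.

On the latter set, Poisson summation gives

$$T\partial_T\ln D(\omega)=\sum_ke^{-T\|\omega+2\pi k\|^2}-(4\pi T)^{-d/2}\sum_ne^{-\|n\|^2/(4T)+j\langle n,\omega\rangle}=0.$$

Hence $D$ does not depend on $T$. Letting $T\to\infty$, we obtain the $L_2$ Fourier series

$$\ln D(\omega)=-\frac{\Gamma(d/2)}{\pi^{d/2}}\sum_{n\ne0}\frac{e^{j\langle n,\omega\rangle}}{\|n\|^d}.\tag{14}$$

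For $d=1$, the same formula gives $D=4\sin^2(\omega/2)$, the filter of the classical B-splines.

What we need is the exact growth of $D$. It is established in Appendix I.

**Proposition 1:** For all $\xi,\eta\in\mathbb R^d$,

$$\ln|D(\xi+j\eta)|\le A\|\eta\|^d+C(1+\|\eta\|)^{d-1},\tag{15}$$

$$\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\ln|D(\xi+j\eta)|\,d\xi=A\|\eta\|^d.\tag{16}$$

### B. The B-Spline

We define $\varphi_{2m}$ by

$$\hat\varphi_{2m}(\omega)=\Big(\frac{D(\omega)}{D_0\|\omega\|^2}\Big)^m.\tag{17}$$

It is real and even, and $\varphi_{2m}*\varphi_{2m'}=\varphi_{2m+2m'}$.

**Theorem 2:** For $2m>d$, the function $\varphi_{2m}$ is a generator of $\mathcal V_{2m}$, and

$$|\varphi_{2m}(x)|\le C\exp(-\kappa\|x\|^p+C\|x\|).\tag{18}$$

Consequently, (2) holds as $R\to\infty$.

*Proof:* Write $S(t)=\sup_{\|\operatorname{Im}z\|\le t}|D(z)|$, and let $z=\xi+j\eta$ with $\|\eta\|=t\ge1$. For $\|\xi\|\ge2t$, we have $|q(z)|\ge\frac34\|\xi\|^2$, so that $|\hat\varphi_{2m}(z)|\le CS(t)^m\|\xi\|^{-2m}$.

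For the other $\xi$, we use a standard division estimate. If $F$ is entire on $\mathbb C$ and $\Pi$ is a monic polynomial of degree $n$, then

$$|F(0)|\le r^{-n}\max_{|w|=r}|\Pi(w)F(w)|.$$

Indeed, $\ln|F|$ is subharmonic, and the mean of $\ln|\Pi|$ on the circle is at least $n\ln r$. Taking $F(w)=\hat\varphi_{2m}(z+we_1)$, $\Pi(w)=q(z+we_1)^m$, and $r=1/t$, we get $|\hat\varphi_{2m}(z)|\le Ct^{2m}S(t+1/t)^m$.

Since $2m>d$, the inverse Fourier integral may be shifted to $\mathbb R^d+jtx/\|x\|$. This gives

$$|\varphi_{2m}(x)|\le Ct^{d+2m}S(t+1/t)^me^{-t\|x\|}.\tag{19}$$

For large $\|x\|$, choose $t=t_{\|x\|}$ from (6). Then $t^{d-1}=O(\|x\|)$, and (15) implies (18). For bounded $\|x\|$, (18) follows from continuity.

The ratio $\hat\varphi_{2m}/\hat\beta_{2m}$ is periodic, continuous, positive, and equal to $1$ at the origin. So $\varphi_{2m}$ is a generator. Finally, integrating (18) gives $\Lambda_{2m}(R)\le\exp(-\kappa R^p+CR)$ for large $R$, and Theorem 1 supplies the lower bound. ∎

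Let $\sigma$ be the filter with frequency response $D/D_0$. Multiply the numerator and denominator of [1, (29)] by $\hat\varphi_{2m}/\hat\beta_{2m}$. The smoothing spline of data $y\in\ell_2$, with regularization parameter $\lambda$, then becomes $\sum_kc[k]\varphi_{2m}(x-k)$, where

$$\big(\varphi_{2m}|_{\mathbb Z^d}+\lambda\,\sigma^{*m}\big)*c=y.$$

The estimator is unchanged, and only its representation is more local. This applies to Lévy's Brownian field ($H=1/2$) in odd dimensions. For $d=3$, the basis decays like $\exp(-\frac23\sqrt{2\pi}\,\|x\|^{3/2}+O(\|x\|))$ instead of $\|x\|^{-5}$.

### C. Closed Form and Uniqueness in the Plane

For $d=2$, we have $p=2$, $A=1/(2\pi)$, and $\kappa=\pi/(2m)$. The next result, proved in Appendix II, is an analog of Hardy's uncertainty principle.

**Theorem 3:** Let $d=2$ and $m\ge2$. Then

$$\sigma[k]=\sigma[0]\,(-1)^{k_1+k_2+k_1k_2}e^{-\pi\|k\|^2/2}.\tag{20}$$

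Moreover, a spline $f\in\mathcal V_{2m}$ satisfies

$$|f(x)|\le K(1+\|x\|)^Ke^{-\pi\|x\|^2/(2m)}\tag{21}$$

for some $K$ if and only if it is a constant multiple of $\varphi_{2m}$.

The signed Gaussian in (20) is known from Perelomov's sum rule for coherent states [16] and from its use in lattice quantum Hall models [17]. Here it serves as a discrete Laplacian, with

$$\sigma[0,0]\approx3.440,\quad\sigma[1,0]\approx-0.715,\quad\sigma[1,1]\approx-0.149,\quad\sigma[2,0]\approx0.0064.$$

The extremal thin-plate B-spline is

$$\varphi_4(x)=\frac1{8\pi}\sum_{k\in\mathbb Z^2}(\sigma*\sigma)[k]\,\|x-k\|^2\ln\|x-k\|.$$

By (2), the smallest disk in which a planar spline of order $2m$ can reach leakage $\varepsilon$ contains $(2m+o(1))\ln(1/\varepsilon)$ grid points as $\varepsilon\to0$.

## V. NONNEGATIVE SPLINES

We now show that the side lobes cannot be removed without losing super-exponential decay. For $\eta\in\mathbb R^d$ with $\|\eta\|<2\pi$, define

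$$Z_\eta(x)=1+\sum_{k\ne0}\Big(\frac{q(j\eta)}{q(2\pi k+j\eta)}\Big)^me^{j2\pi\langle k,x\rangle}.\tag{22}$$

This is a multidimensional analog of the periodic factor in Schoenberg's exponential splines. It is real and jointly continuous in $(\eta,x)$, and $Z_0=1$. Let

$$a_*=\sup\{a<2\pi:\ Z_\eta(x)>0\text{ for all }x\text{ and all }\|\eta\|\le a\}.$$

**Theorem 4:** Let $\gamma=2m>d$. Then $0<a_*\le\sqrt2\,\pi$, and the following statements hold.

1) If $0\ne f\in\mathcal V_{2m}$ and $0\le f(x)\le Ke^{-a\|x\|}$ for all $x$, then $a\le a_*$.
2) For every $0<a<a_*$, there is a strictly positive generator that is $O(e^{-a\|x\|})$.

*Proof:* Continuity gives $a_*>0$. If $Z_\eta>0$, its Fourier coefficients with $k\ne0$ have modulus less than $1$. For $\eta=te_2$ and $k=e_1$, this means $t^2<4\pi^2-t^2$. Hence $a_*\le\sqrt2\,\pi$.

Suppose that $f\in\mathcal V_{2m}$ is $O(e^{-a\|x\|})$ with $a>0$. Then $q^m\hat f$ is holomorphic and periodic for $\|\operatorname{Im}z\|<a$. Comparing Fourier coefficients, we find

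$$\sum_nf(x-n)e^{\langle\eta,x-n\rangle}=\hat f(j\eta)Z_\eta(x),\qquad\|\eta\|<\min(a,2\pi).\tag{23}$$

Under the assumptions of 1), we have $\hat f(j\eta)>0$. The case $\eta=0$ of (23) shows that, for every $x$, some $f(x-n)$ is positive. So $Z_\eta>0$ throughout the range in (23). Thus $\min(a,2\pi)\le a_*<2\pi$, which proves 1).

For 2), put $\psi(x)=a\sqrt{L^2+\|x\|^2}$ and

$$f(x)=\sum_ne^{-\psi(n)}\varphi_{2m}(x-n).$$

Fix $x$ and let $\eta=\nabla\psi(x)$, so that $\|\eta\|\le a$. Taylor's formula gives

$$0\le\psi(n)-\psi(x)+\langle\eta,x-n\rangle\le\frac{a\|x-n\|^2}{2L}.$$

By (18) and (23), it follows that

$$e^{\psi(x)}f(x)=\hat\varphi_{2m}(j\eta)Z_\eta(x)+O(1/L),$$

uniformly in $x$. The factor $\hat\varphi_{2m}(j\eta)$ is real, has no zero for $\|\eta\|<2\pi$, and equals $1$ at $\eta=0$. By compactness, the leading term has a positive lower bound independent of $x$ and $L$. For large $L$, the function $f$ is therefore positive and $O(e^{-a\|x\|})$.

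It remains to check the Riesz property. The function $s\mapsto e^{-a\sqrt{L^2+s}}$ is completely monotone and tends to zero. Hence the summable sequence $e^{-\psi(n)}$ is a positive mixture of sampled Gaussians. Each of these has a positive frequency response, by Poisson summation. So the mixture has a continuous positive response, and $f/\int f$ is a generator. ∎

## VI. FRACTIONAL ORDERS

When $\gamma$ is not an even integer, $\|\omega\|^\gamma$ is not analytic at the origin. Away from $x=0$, its inverse Fourier transform is $\mu\|x\|^{-d-\gamma}$, where

$$\mu=\frac{2^\gamma\,\Gamma((d+\gamma)/2)}{\pi^{d/2}\,\Gamma(-\gamma/2)}\ne0.$$

We also need the continuous, real, nonconstant function $G(x)=\sum_{k\ne0}\|2\pi k\|^{-\gamma}e^{j2\pi\langle k,x\rangle}$.

**Theorem 5:** Let $\gamma>d$ with $\gamma\notin2\mathbb Z$.

1) For $R\ge1$, we have $e^{-CR}\le\Lambda_\gamma(R)\le Ce^{-cR}$.
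2) Every $f\in\mathcal V_\gamma\cap L_1$ with $\int f=1$ satisfies

$$\limsup_{\|x\|\to\infty}\|x\|^{d+\gamma}|f(x)|\ge\frac{|\mu|}2(\max G-\min G),\tag{24}$$

and some generator attains equality.

*Proof of 1):* We use the following form of the two-constants theorem. Let $\Omega\subset\mathbb C$ be a domain containing a closed segment $I$ and a compact set $E$. There are $K$ and $\alpha\in(0,1)$, depending only on these sets, such that every holomorphic $h$ with $|h|\le B$ on $\Omega$ satisfies

$$\sup_E|h|\le KB^{1-\alpha}\|h\|_{L_2(I)}^\alpha.\tag{25}$$

The usual statement has $\sup_I|h|$ on the right. Cauchy's estimate for $h'$ bounds that supremum by a multiple of $B^{1/3}\|h\|_{L_2(I)}^{2/3}$.

Let $f\in\mathcal V_\gamma$ have unit norm and leakage $\varepsilon$. Let $F$ be the Fourier transform of its restriction to $\|x\|\le R$. Then $F$ is entire, $\|\hat f-F\|_{L_2}\le C\varepsilon$, and $|F(z)|\le e^{CR}$ for $\|\operatorname{Im}z\|\le4\sqrt d$. For a real unit vector $\theta$, set

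$$F_\theta(w)=F(w\theta),\qquad H_\theta(w)=q(w\theta+2\pi e_1)^{\gamma/2}F(w\theta+2\pi e_1).$$

Both functions are holomorphic for $|w|<2$, where $\operatorname{Re}q(w\theta+2\pi e_1)>0$. Let $\varepsilon_\theta$ be the $L_2$ norm of $|w|^\gamma F_\theta-H_\theta$ on $[-1,-\frac12]\cup[\frac12,1]$. By (4) and polar coordinates, $\int\varepsilon_\theta^2\,d\theta\le C\varepsilon^2$.

Slit the disk $|w|<2$ along the negative imaginary axis. Apply (25) to $w^\gamma F_\theta-H_\theta$ with $I=[\frac12,1]$, and to $e^{-j\pi\gamma}w^\gamma F_\theta-H_\theta$ with $I=[-1,-\frac12]$. Since $e^{-j\pi\gamma}\ne1$, subtraction gives $|F_\theta|\le e^{CR}\varepsilon_\theta^\alpha$ on $[\frac12,1]$.

Another application of (25), on the disk $|w|<4\sqrt d$, gives $|F_\theta|\le e^{CR}\varepsilon_\theta^{\alpha'}$ on $[0,\pi\sqrt d]$ for some $\alpha'\in(0,1)$. We integrate over $\theta$ and use Jensen's inequality and (5). The result is $1\le e^{CR}\varepsilon^{\alpha'}+C\varepsilon$, which implies the lower bound.

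For the upper bound, take cutoffs $\chi_n$ that equal $1$ on $\|\omega-\pi e_1\|\le\frac12$, vanish for $\|\omega-\pi e_1\|\ge1$, and have derivatives of each order $l\le n$ bounded by $(Cn)^l$ [18, Sec. 1.4]. Define $f\in\mathcal V_\gamma$ by

$$\hat f(\omega)=\|\omega\|^{-\gamma}\sum_k\chi_n(\omega+2\pi k).$$

On the support of $\hat f$, Cauchy's estimates give $|\partial_i^l\|\omega\|^{-\gamma}|\le C^{l+1}l!\,\|\omega\|^{-\gamma}$. Thus $\|x_i^nf\|_{L_2}\le(Cn)^n$, while $\|f\|_{L_2}\ge c$. The leakage is at most $(C_1n/R)^n$ for a constant $C_1$. For large $R$, choose $n=\lfloor R/(eC_1)\rfloor$. ∎

*Proof of 2):* Let $K$ be the left side of (24), which we may assume finite. Choose an even, nonnegative $\psi\in C_c^\infty(\mathbb R^d\setminus0)$ with $\int\psi(x)\|x\|^{-d-\gamma}dx=1$. For $k\ne0$, as $R\to\infty$,

$$R^\gamma\!\int f(x)e^{-j2\pi\langle k,x\rangle}\psi(x/R)\,dx=\int R^\gamma\hat f(2\pi k+\omega/R)\,\hat\psi(\omega)\,\frac{d\omega}{(2\pi)^d}\longrightarrow\frac{\mu}{\|2\pi k\|^\gamma}.$$

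Indeed, by (4), $R^\gamma\hat f(2\pi k+\omega/R)$ tends to $\|\omega\|^\gamma/\|2\pi k\|^\gamma$ and is dominated by a multiple of $\|\omega\|^\gamma$.

Hence, for any $\mathbb Z^d$-periodic trigonometric polynomial $u$ with zero mean,

$$R^\gamma\int f(x)u(x)\psi(x/R)\,dx\longrightarrow\mu\int_{[0,1]^d}Gu.$$

By periodic averaging, the modulus of this limit is at most $K\int_{[0,1]^d}|u|$. Let $u$ be the difference of two Fejér kernels, centered at a maximum and at a minimum of $G$. Then $\int_{[0,1]^d}|u|\le2$, and letting the degree grow proves (24).

For equality, put $b=(\max G+\min G)/2$. Choose a periodic function $U$ that is smooth and positive off $2\pi\mathbb Z^d$ and equals $\|\omega\|^\gamma(1-b\|\omega\|^\gamma)$ near $0$. Let $\hat f=U/\|\omega\|^\gamma$. With a cutoff $\chi$ that has small support and equals $1$ near $0$, we can write

$$\hat f(\omega)=\sum_kb_k\,\chi(\omega-2\pi k)\|\omega-2\pi k\|^\gamma+\sum_{k\ne0}r_k(\omega-2\pi k)+s(\omega).$$

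Here $b_0=-b$, and $b_k=\|2\pi k\|^{-\gamma}$ for $k\ne0$. The function $s$ is smooth, and it and all its derivatives are integrable. Each $r_k$ is supported in the unit ball and satisfies $|\partial^\alpha r_k(\omega)|\le C_\alpha\|k\|^{-\gamma}\|\omega\|^{\gamma+1-|\alpha|}$.

A dyadic decomposition and integration by parts bound the inverse transform of $r_k$ by $C\|k\|^{-\gamma}\|x\|^{-d-\gamma-1}$. Summing over $k$, we obtain

$$f(x)=\mu\,(G(x)-b)\|x\|^{-d-\gamma}+O(\|x\|^{-d-\gamma-1}).$$

This is equality in (24). Since $\hat f(0)=1$ and $\hat f/\hat\beta_\gamma$ is continuous and positive, $f$ is a generator. ∎

For the noiseless test images of [1], the fitted order lies between $2.8$ and $2.9$. A change of generator can therefore raise the decay exponent from $4$ to $2+\gamma<4.9$, and no further.

## VII. CONCLUSION

For $d\ge2$ and $\gamma>d$, the best decay of a generator on the integer grid falls into three regimes. For even orders, it is $\exp(-(\kappa+o(1))\|x\|^{d/(d-1)})$, and even a spline tailored to one radius cannot improve the constant. With a nonnegativity constraint, it is exponential with critical rate $a_*$. For all other orders, it is algebraic with the constant in (24).

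We have not determined the second-order term in (2), a closed form for $a_*$, or the exact exponential rate in Theorem 5. The proofs also use the uniform grid, so the corresponding limits for scattered knots remain open.

## APPENDIX I
## PROOF OF PROPOSITION 1

Write $\eta=t\theta$ with $t>0$ and $\|\theta\|=1$. Take $T=t^{-2}$ in (13), and put $u(y)=\ln|g(q(y+j\theta))|$. Then

$$\ln|D(\xi+j\eta)|=\frac{2t^d}{d(4\pi)^{d/2}}-\operatorname{Re}\sum_{n\ne0}\nu_T[n]e^{j\langle n,\xi+j\eta\rangle}+\sum_ku\Big(\frac{\xi+2\pi k}{t}\Big).\tag{26}$$

*Regularity of $u$.* The map $y\mapsto q(y+j\theta)=\|y\|^2-1+2j\langle y,\theta\rangle$ vanishes exactly on

$$\Sigma=\{y:\ \|y\|=1,\ \langle y,\theta\rangle=0\},$$

and has real rank two there. So $\Sigma$ has codimension two, and $u=\ln\operatorname{dist}(\cdot,\Sigma)+O(1)$ near $\Sigma$. At infinity, $u$ and $\nabla u$ have Gaussian decay. It follows that $u$ is integrable and bounded above, and that

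$$\|\nabla u\|\le CW,\qquad W(y)=e^{-\|y\|}/\operatorname{dist}(y,\Sigma)\in L_1.$$

By rotation, these bounds are uniform in $\theta$.

*The integral of $u$.* We may take $\theta=e_1$. Fix $\rho=\|y'\|>0$. The entire function $w\mapsto g(w^2+\rho^2)$ is positive on the real axis and has only the simple zeros $\pm j\rho$. It tends rapidly to $1$ at both ends of every horizontal strip.

The function $I(s)=\int_{\mathbb R}\ln|g((y_1+js)^2+\rho^2)|\,dy_1$ is continuous. For $s\ge0$ with $s\ne\rho$, its derivative is minus the increment of the argument along the line $\operatorname{Im}w=s$. By the argument principle, this derivative is $0$ for $s<\rho$ and $2\pi$ for $s>\rho$. Thus $I(1)=I(0)+2\pi(1-\rho)_+$. Integrating over $y'$ gives

$$\int u=-\int_1^\infty\Big(\frac\pi s\Big)^{d/2}\frac{ds}s+\frac{2\pi v}d=-\frac{2\pi^{d/2}}d+\frac{2\pi v}d.\tag{27}$$

Now average (26) over $\xi$. The middle term has mean zero, and the last term has mean $(t/2\pi)^d\int u$. With (27), this proves (16). The case $\eta=0$ follows from (14).

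*The pointwise bound.* By periodicity, it suffices to consider large $t$. Since $\nu_T[n]\le Ce^{-\|n\|^2t^2/8}$, the middle term of (26) is $O(1)$.

The last term is $h^{-d}$ times a Riemann sum for $u$, with mesh $h=2\pi/t$ and nodes at the centers of the cells. If a node is at distance at least $\sqrt d\,h$ from $\Sigma$, then $W$ varies by a bounded factor on its cell. These cells contribute a total error of at most $Ch\int W$.

The remaining cells lie in a tube of radius $O(h)$ around $\Sigma$, which has volume $O(h^2)$. Their nodal values are bounded above, and the integral of $|u|$ over the tube is $O(h^2\ln(1/h))$. Therefore,

$$\sum_ku\Big(\frac{\xi+2\pi k}t\Big)\le h^{-d}\Big(\int u+Ch\Big).$$

Together with (26) and (27), this proves (15). ∎

## APPENDIX II
## PROOF OF THEOREM 3

*Closed form.* For $d=2$, (14) gives

$$\Delta\ln D=4\pi\sum_k\delta(\cdot-2\pi k)-1/\pi.$$

The Jacobi theta function $\vartheta(\zeta)=\sum_{a\in\mathbb Z+1/2}(-1)^{a-1/2}e^{-\pi a^2+ja\zeta}$ has simple zeros exactly on $2\pi(\mathbb Z+j\mathbb Z)$. Hence

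$$\Theta(\omega)=e^{-\omega_2^2/(2\pi)}|\vartheta(\omega_1+j\omega_2)|^2$$

satisfies $\Delta\ln\Theta=\Delta\ln D$. We expand the square, using the difference $k_1$ and the sum $n$ of the two indices, and then apply Poisson summation in $n$:

$$\begin{aligned}\Theta(\omega)&=\sum_{k_1}(-1)^{k_1}e^{-\pi k_1^2/2+jk_1\omega_1}\sum_{n\equiv k_1+1\ (\mathrm{mod}\ 2)}e^{-(\omega_2+\pi n)^2/(2\pi)}\\&=\frac1{\sqrt2}\sum_k(-1)^{k_1+k_2+k_1k_2}e^{-\pi\|k\|^2/2+j\langle k,\omega\rangle}.\end{aligned}$$

Thus $\ln(D/\Theta)$ is periodic and harmonic, and hence constant. This instance of Kronecker's limit formula proves (20).

Completing the square in the series gives $S(t)\le Ce^{t^2/(2\pi)}$. Then (19) with $t=\pi\|x\|/m$ shows that $\varphi_{2m}$ satisfies (21).

*Uniqueness.* Let $f\ne0$ satisfy (21). In this part, implied constants may depend on $f$. The transform $\hat f$ is entire, $q^m\hat f$ is periodic, and

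$$\ln|(q^m\hat f)(\xi+j\eta)|\le\frac{m\|\eta\|^2}{2\pi}+O(\ln(2+\|\eta\|)).\tag{28}$$

By (13), the zero set of $D$ consists of the complex lines $z_1\pm jz_2\in2\pi(\mathbb Z+j\mathbb Z)$, each with multiplicity one. By periodicity, $q^m\hat f$ vanishes to order at least $m$ on each line. So $U=q^m\hat f/D^m$ is holomorphic away from the isolated crossing points. It is entire by Hartogs' theorem, and it is periodic.

Let $J(\eta)$ be the mean of $\ln|U(\xi+j\eta)|$ over $\xi$, known as the Ronkin function of $U$. It is finite and convex, because $\ln|U|$ is plurisubharmonic and $U\not\equiv0$. By (16) and (28), $J(\eta)\le O(\ln(2+\|\eta\|))$. Hence $J$ is constant.

The Laplacian of $\ln|U|$ on $\mathbb R^4$ is a nonnegative measure whose average over $\xi$ is $\Delta J=0$. So $U$ has no zeros, and we can write $U(z)=\exp(j\langle k,z\rangle+h(z))$ with $k\in\mathbb Z^2$ and $h$ entire and periodic. The constancy of $J$ forces $k=0$.

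Both $\ln|D|$ and $\ln|q^m\hat f|$ are bounded above by $O(1+\|\eta\|^2)$, and their means over $\xi$ are bounded below. The mean of $|\operatorname{Re}h(\xi+j\eta)|$ is therefore $O(1+\|\eta\|^2)$.

Write $h(z)=\sum_nh_ne^{j\langle n,z\rangle}$. The $n$th Fourier coefficient of $\operatorname{Re}h(\cdot+j\eta)$ is

$$\tfrac12\big(h_ne^{-\langle n,\eta\rangle}+\overline{h_{-n}}\,e^{\langle n,\eta\rangle}\big).$$

It grows at most quadratically in $\eta$, so $h_n=0$ for all $n\ne0$. Thus $U$ is constant, and $f$ is a multiple of $\varphi_{2m}$. ∎

## REFERENCES

[1] S. Tirosh, D. Van De Ville, and M. Unser, "Polyharmonic smoothing splines and the multidimensional Wiener filtering of fractal-like signals," *IEEE Trans. Image Process.*, vol. 15, no. 9, 2006.

[2] J. Duchon, "Splines minimizing rotation-invariant semi-norms in Sobolev spaces," in *Constructive Theory of Functions of Several Variables*. Berlin: Springer, 1977, pp. 85–100.

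[3] C. Rabut, "Elementary m-harmonic cardinal B-splines," *Numer. Algorithms*, vol. 2, pp. 39–62, 1992.

[4] C. Rabut, "High level m-harmonic cardinal B-splines," *Numer. Algorithms*, vol. 2, pp. 63–84, 1992.

[5] D. Van De Ville, T. Blu, and M. Unser, "Isotropic polyharmonic B-splines: Scaling functions and wavelets," *IEEE Trans. Image Process.*, vol. 14, no. 11, pp. 1798–1813, 2005.

[6] W. R. Madych and S. A. Nelson, "Polyharmonic cardinal splines," *J. Approx. Theory*, vol. 60, pp. 141–156, 1990.

[7] J. Fageot, M. Unser, and J. P. Ward, "Beyond Wiener's lemma: Nuclear convolution algebras and the inversion of digital filters," arXiv:1711.03999.

[8] E. Fuselier, T. Hangelbroek, F. J. Narcowich, J. D. Ward, and G. B. Wright, "Localized bases for kernel spaces on the unit sphere," arXiv:1205.3255.

[9] H. Owhadi, L. Zhang, and L. Berlyand, "Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization," arXiv:1212.0812.

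[10] M. D. Buhmann, "Multivariate cardinal interpolation with radial-basis functions," *Constr. Approx.*, vol. 6, pp. 225–255, 1990.

[11] M. Unser and T. Blu, "Fractional splines and wavelets," *SIAM Rev.*, vol. 42, no. 1, pp. 43–67, 2000.

[12] M. Hauck and D. Peterseim, "Super-localization of elliptic multiscale problems," *Math. Comp.*, vol. 92, pp. 981–1003, 2023.

[13] D. B. Ray and I. M. Singer, "Analytic torsion for complex manifolds," *Ann. of Math.*, vol. 98, pp. 154–177, 1973.

[14] P. Kuchment, *Floquet Theory for Partial Differential Equations*. Basel: Birkhäuser, 1993.

[15] Y. Barbotin, D. Van De Ville, T. Blu, and M. Unser, "Fast computation of polyharmonic B-spline autocorrelation filters," *IEEE Signal Process. Lett.*, vol. 15, 2008.

[16] A. M. Perelomov, "On the completeness of a system of coherent states," *Theoret. Math. Phys.*, vol. 6, pp. 156–164, 1971.

[17] E. Kapit and E. Mueller, "Exact parent Hamiltonian for the quantum Hall states in a lattice," arXiv:1005.3282.

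[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer, 1983.
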